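# STRONGLY CONVERGENT METHODS FOR GENERALIZED AND PSEUDOMONOTONE VARIATIONAL INEQUALITIES IN HILBERT SPACES: CONDITIONS ON THE INNER OPERATOR

Claude

*Autonomous unpublished manuscript*

*We study a generalized variational inequality with inner operator $\varphi$ and an inverse strongly $\varphi$-monotone operator, coupled with a continuous pseudomonotone variational inequality. A solution is assumed to exist. Yu, Chen and Zhu proved strong convergence when $\varphi$ is weakly continuous, strongly monotone and onto, under extra conditions on the pseudomonotone operator. We drop those extra conditions and show that weak continuity of $\varphi$ alone suffices, using an algorithm whose subproblems are in general nonconvex. If $\varphi$ is onto, strong monotonicity alone also suffices, and inexact inversion is allowed. In separable spaces we characterize the surjections $\varphi$ that admit a strongly convergent deterministic method, and we construct a nonexpansive, strictly monotone bijection that admits none.*

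**Keywords:** generalized variational inequality, pseudomonotone operator, self-adaptive method, projection, first Baire class.

**MSC2020:** 47J25, 49J40, 65K15, 26A21.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. For $\psi:C\to H$, we write $\mathrm{Sol}(C,\psi)$ for the set of points $v\in C$ satisfying the variational inequality

$$\langle\psi(v),y-v\rangle\ge0,\quad\forall y\in C.\tag{1}$$

Many methods for (1) descend from the extragradient method [12]. When $\psi$ is only pseudomonotone and $H$ is infinite-dimensional, their analysis usually involves some form of weak continuity of $\psi$, as in [19].

Given $\phi:C\to H$ and an *inner operator* $\varphi:C\to C$, the generalized variational inequality, which goes back to Noor [15], asks for $x\in C$ with

$$\langle\phi(x),\varphi(y)-\varphi(x)\rangle\ge0,\quad\forall y\in C.\tag{2}$$

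Let $\mathrm{Sol}(C,\phi,\varphi)$ be its solution set. For a single monotone inequality of this type, see the inexact implicit methods of [7] and the regularization methods of [1]. Versions with a fixed point constraint appear in [13, 20]. We consider the problem of finding a point of

$$\Gamma=\{x\in\mathrm{Sol}(C,\phi,\varphi):\ \varphi(x)\in\mathrm{Sol}(C,\psi)\}.\tag{3}$$

The closest earlier result is that of Yu, Chen and Zhu [22, Theorem 3.1]. They assume that $\Gamma\ne\emptyset$ and that

- $\varphi$ is weakly continuous and $\eta$-strongly monotone, and $\varphi(C)=C$;
- $\phi$ is inverse strongly $\varphi$-monotone;
- $\psi$ is pseudomonotone on $H$, Lipschitz on $C$, and satisfies condition (P): if $t^k\rightharpoonup t$ and $\liminf_k\|\psi(t^k)\|=0$, then $\psi(t)=0$.

Their algorithm inverts $\varphi$ exactly at every step. For a contraction $f$ with constant less than $\eta$, it converges strongly to the point $q^*\in\Gamma$ such that

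$$\langle f(q^*)-\varphi(q^*),\varphi(y)-\varphi(q^*)\rangle\le0,\quad\forall y\in\Gamma.\tag{4}$$

Our aim is to determine what strong convergence requires of $\varphi$. Suppose that $\Gamma\neq\emptyset$, that $\phi$ is as above, and that $\psi$ is merely continuous and pseudomonotone on $C$. We prove the following.

1. If $\varphi$ is a bijection of $C$ with continuous inverse, and $f$ is a contraction relative to $\varphi$, then an algorithm with inexact inversion converges strongly to $q^*$ (Theorem 3.1). This covers all the data of [22], and no weak continuity is used.
2. If $\varphi$ is weakly continuous, then a second algorithm converges strongly to a point of $\Gamma$ (Theorem 3.2). Here $\varphi$ need not be monotone, injective or onto. The subproblems are in general nonconvex, and the limit need not satisfy (4).
3. If $H$ is separable and $\varphi$ is onto, then a deterministic method that converges strongly for all such $\phi,\psi$ exists if and only if $\varphi$ has a right inverse satisfying a covering condition of first Baire class type outside a countable set (Theorem 3.3).
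4. Some nonexpansive, strictly monotone bijection of $\ell^2\times\ell^2$ violates this condition (Theorem 3.4).

Thus either weak continuity or strong monotonicity of $\varphi$ can be removed from the hypotheses of [22], but no deterministic method allows both to be removed.

Several of our tools are borrowed. Anchored projections onto Minty half-spaces are used in [3, 6], and such half-spaces are accumulated in [21]. The shrinking projection method is due to [17], and its viscosity form to [9]. Theorem 3.1 combines these devices, and the main new results are Theorems 3.2–3.4. The link between convergent strategies and the first Baire class is known from the games in [11, 16], and first class selections are studied in [8]. Neumann [14] related fixed point problems to choosing a point in a convex set described by negative information in the weak topology. Our necessity proof adapts the locking sequences of Blum and Blum [4].

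## 2. Preliminaries

Weak continuity and weak closedness are understood in the sequential sense. An operator $A:C\to H$ is *pseudomonotone* if $\langle A(v),u-v\rangle\ge0$ implies $\langle A(u),u-v\rangle\ge0$ for $u,v\in C$. It is *$\eta$-strongly monotone* ($\eta>0$) if $\langle A(u)-A(v),u-v\rangle\ge\eta\|u-v\|^2$ for $u,v\in C$. The operator $\phi$ is *$\lambda$-inverse strongly $\varphi$-monotone* ($\lambda>0$) if

$$\langle\phi(x)-\phi(y),\varphi(x)-\varphi(y)\rangle\ge\lambda\|\phi(x)-\phi(y)\|^2,\quad\forall x,y\in C.$$

In that case, expanding the square gives

$$\|\varphi(x)-\varphi(y)-\lambda(\phi(x)-\phi(y))\|^2+\lambda^2\|\phi(x)-\phi(y)\|^2\le\|\varphi(x)-\varphi(y)\|^2.\tag{5}$$

The metric projection $\mathrm{proj}_C$ is nonexpansive, and $\mathrm{proj}_C[z]$ is the unique point of $C$ with

$$\langle z-\mathrm{proj}_C[z],\,y-\mathrm{proj}_C[z]\rangle\le0,\quad\forall y\in C.\tag{6}$$

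**Lemma 2.1** ([5]). *If $A:C\to H$ is continuous and pseudomonotone, then*
$$\mathrm{Sol}(C,A)=\{v\in C:\langle A(u),v-u\rangle\le0\ \ \forall u\in C\}.$$
*In particular, this set is closed and convex.*

**Lemma 2.2** ([10]). *A $\kappa$-Lipschitz map from a subset of $H$ into $H$ has a $\kappa$-Lipschitz extension to $H$.*

The next lemma is classical; for convex sets see [18].

**Lemma 2.3.** *Let $Y_0\supset Y_1\supset\cdots$ be weakly closed subsets of a Hilbert space with intersection $Y_\infty\ne\emptyset$. Let $p^k$ be a point of $Y_k$ nearest to a given point $a$. Then every subsequence of $\{p^k\}$ has a further subsequence converging strongly to a point of $Y_\infty$ nearest to $a$. If the sets are convex, then $\mathrm{proj}_{Y_k}[a]\to\mathrm{proj}_{Y_\infty}[a]$.*

*Proof.* Nearest points exist by weak lower semicontinuity of the norm, and $\|p^k-a\|\le\mathrm{dist}(a,Y_\infty)$. If $p^{k_j}\rightharpoonup p$, then $p\in Y_\infty$, so $\limsup_j\|p^{k_j}-a\|\le\mathrm{dist}(a,Y_\infty)\le\|p-a\|$. Hence $p^{k_j}\to p$, and $p$ is a nearest point. In the convex case that point is unique. □

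Fix $\sigma\in(0,1)$. For $t>0$ and $a,b\in H$, define the step-size rule

$$\tau(t;a,b)=\begin{cases}t,& t\|a\|\le\sigma\|b\|,\\ t/2,&\text{otherwise.}\end{cases}$$

**Lemma 2.4.** *Let $A:C\to H$ be continuous and $t_0>0$. Let $v^k,\tilde v^k,u^k,\tilde u^k\in C$ satisfy*
$$u^k=\mathrm{proj}_C[v^k-t_kA(\tilde v^k)],\qquad t_{k+1}=\tau\big(t_k;A(\tilde v^k)-A(\tilde u^k),v^k-u^k\big).$$
*Suppose that $v^k\to\bar v$, $\tilde v^k\to\bar v$, $\|\tilde u^k-u^k\|\to0$, and $\langle A(\tilde u^k),\bar v-\tilde u^k\rangle\le0$ for all $k$. Then $\bar v\in\mathrm{Sol}(C,A)$.*

*Proof.* Suppose first that $t_k=t$ for all large $k$. Then $u^k$ and $\tilde u^k$ converge to $u=\mathrm{proj}_C[\bar v-tA(\bar v)]$. In the limit, $t\|A(\bar v)-A(u)\|\le\sigma\|\bar v-u\|$ and $\langle A(u),\bar v-u\rangle\le0$. By (6),
$$\|\bar v-u\|^2\le t\langle A(\bar v),\bar v-u\rangle\le t\langle A(\bar v)-A(u),\bar v-u\rangle\le\sigma\|\bar v-u\|^2.$$
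So $u=\bar v$, which means that $\bar v\in\mathrm{Sol}(C,A)$.

Otherwise $t_k\to0$, and $\|u^k-v^k\|\le t_k\|A(\tilde v^k)\|\to0$. Thus $A(\tilde v^k)$ and $A(\tilde u^k)$ both tend to $A(\bar v)$. Along the indices at which the step is halved, it follows that $\|u^k-v^k\|/t_k\to0$. By (6),
$$\langle A(\tilde v^k)+(u^k-v^k)/t_k,\ y-u^k\rangle\ge0,\quad\forall y\in C.$$
The limit along these indices gives $\langle A(\bar v),y-\bar v\rangle\ge0$. □

For nonconvex sets, Lemma 2.3 gives convergence only along subsequences. We obtain a convergent sequence by a backtracking device, in the spirit of the finite injury arguments of computability theory.

**Procedure 2.1.** *Nonempty weakly closed subsets $X_0\supset X_1\supset\cdots$ of a Hilbert space are received one at a time. We keep a finite list $(D_1,\dots,D_m)$ of sets, initially empty. On receiving $X_k$, delete entries from the end of the list, only as far as necessary, until*
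$$Y=X_k\cap D_1\cap\dots\cap D_m\ne\emptyset,$$
*where $m\ge0$ is the remaining length. Then choose a point $p^k\in Y$ and append a set $D_{m+1}$, always by the same one of the following rules.*

(I) *A number $r>0$ is given. Take a point $p^k$ of least norm in $Y$, and let $D_{m+1}$ be the closed ball with centre $p^k$ and radius $2^{-m}r$.*

(II) *For each $n\ge1$, a cover $\{K_{n,i}\}_{i\ge1}$ of $X_0$ by weakly compact sets of diameter at most $2^{-n}$ is given. Let $D_{m+1}=K_{m+1,i}$, where $i$ is least such that this set meets $Y$. Take $p^k\in Y\cap D_{m+1}$.*

**Lemma 2.5.** *Suppose that $X_\infty=\bigcap_kX_k\neq\emptyset$. For each $n$, place $n$ of the list is eventually occupied by a set $D_n^*$ that is never deleted. The sequence $\{p^k\}$ converges strongly to a point $\bar p\in X_\infty\cap\bigcap_nD_n^*$. Under rule* (I), *$\|\bar p\|\le\mathrm{dist}(0,X_\infty)+r$.*

*Proof.* We use induction on $n\ge0$. Assume that $D_1^*,\dots,D_n^*$ are in place before step $k_0$ and are never deleted. Then the sets $Y_k=X_k\cap D_1^*\cap\dots\cap D_n^*$, $k\ge k_0$, are nonempty. Their intersection $Y_\infty$ is nonempty, by hypothesis if $n=0$ and by weak compactness if $n\ge1$.

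Place $n+1$ is occupied at the end of every step $k\ge k_0$. Its occupant is deleted at step $k$ exactly when it is disjoint from $Y_k$, and the replacement is then chosen with $Y=Y_k$. In particular, an occupant that meets $Y_\infty$ stays forever. Suppose that there are infinitely many replacements.

Under rule (I), Lemma 2.3 shows that a subsequence of the new centres converges strongly to some $p\in Y_\infty$. The balls all have radius $2^{-n}r$, so one of them contains $p$ and stays forever. This is a contradiction.

Under rule (II), choose $i^*$ such that $K_{n+1,i^*}$ meets $Y_\infty$. Every replacement has index at most $i^*$. A deleted set misses all later $Y_k$, so it is never chosen again. This is also a contradiction, and the induction is complete.

For each $n$ we have $p^k\in D_n^*$ for all large $k$. Since $\operatorname{diam}D_n^*\to0$, the sequence is Cauchy, and its limit lies in all the closed sets $X_k$ and $D_n^*$. Under rule (I), the ball $D_1^*$ has radius $r$ and is centred at a least-norm point of some $X_k$. This gives the last assertion. □

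## 3. Main results

We give two algorithms with their convergence theorems, followed by the characterization and the counterexample. The following hypotheses will be used.

**(A1)** $\psi:C\to H$ is continuous and pseudomonotone, and $\Gamma\ne\emptyset$.

**(A2)** $\varphi(C)=C$, and $\phi=B\circ\varphi$ for a continuous pseudomonotone operator $B:C\to H$.

**Remark 3.1.** If $\varphi(C)=C$ and $\phi$ is inverse strongly $\varphi$-monotone, then (A2) holds. Indeed, by (5), the formula $B(\varphi(x))=\phi(x)$ defines a Lipschitz operator, and this operator is monotone. Under (A1) and (A2), the set
$$\Omega=\mathrm{Sol}(C,B)\cap\mathrm{Sol}(C,\psi)$$
is nonempty, closed and convex, and $\Gamma=\varphi^{-1}(\Omega)$.

**Algorithm 3.1.** *Choose $x^0\in C$, $s_0,t_0>0$ and positive numbers $\epsilon_k\to0$. Put $z^0=v^0=\varphi(x^0)$ and $V_0=H$. For $k=0,1,\dots$, perform the following steps.*

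*Step 1. Compute*
$$u^k=\mathrm{proj}_C[v^k-s_k\phi(x^k)],\qquad w^k=\mathrm{proj}_C[v^k-t_k\psi(v^k)],$$
*and find $y^k\in C$ with $\|\varphi(y^k)-u^k\|\le\epsilon_k$.*

*Step 2. Put*
$$s_{k+1}=\tau(s_k;\phi(x^k)-\phi(y^k),v^k-u^k),\qquad t_{k+1}=\tau(t_k;\psi(v^k)-\psi(w^k),v^k-w^k).$$
*Let $V_{k+1}$ consist of all $v\in V_k$ such that*
$$\langle z^k-v^k,v-v^k\rangle\le0,\quad\langle\phi(y^k),v-\varphi(y^k)\rangle\le0,\quad\langle\psi(w^k),v-w^k\rangle\le0.\tag{7}$$

*Step 3. Compute $z^{k+1}=\mathrm{proj}_{V_{k+1}}[f(x^k)]$ and $v^{k+1}=\mathrm{proj}_C[z^{k+1}]$. Find $x^{k+1}\in C$ with $\|\varphi(x^{k+1})-v^{k+1}\|\le\epsilon_{k+1}$.*

**Theorem 3.1.** *Assume* (A1) *and* (A2). *Let $f:C\to H$ and $\theta\in[0,1)$ satisfy*
$$\|f(x)-f(y)\|\le\theta\|\varphi(x)-\varphi(y)\|,\quad\forall x,y\in C.$$
*Then the solutions of* (4) *form a single fibre $\varphi^{-1}(v^*)$, and Algorithm 3.1 satisfies $\varphi(x^k)\to v^*$. If, in addition, $\varphi$ is injective and $\varphi^{-1}$ is continuous at $v^*$, then $\{x^k\}$ converges strongly to the unique solution $q^*\in\Gamma$ of* (4).

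*Proof.* The formula $g(\varphi(x))=f(x)$ defines a $\theta$-Lipschitz map $g:C\to H$. Let $v^*$ be the fixed point of the contraction $\mathrm{proj}_\Omega\circ g$. Since $\varphi(\Gamma)=\Omega$, (6) shows that $q$ solves (4) exactly when $\varphi(q)=v^*$.

By (6) and Lemma 2.1, every $v\in\Omega$ satisfies (7). Hence the algorithm is well defined, and $V_\infty=\bigcap_kV_k\supset\Omega$. Let $\bar z$ be the fixed point of the contraction $\mathrm{proj}_{V_\infty}\circ g\circ\mathrm{proj}_C$, and put $\bar v=\mathrm{proj}_C[\bar z]$. By Lemma 2.3,
$$\delta_k:=\|\mathrm{proj}_{V_{k+1}}[g(\bar v)]-\bar z\|\to0.$$
Nonexpansiveness of the projections gives
$$\|z^{k+1}-\bar z\|\le\theta\|\varphi(x^k)-\bar v\|+\delta_k\le\theta\|z^k-\bar z\|+\theta\epsilon_k+\delta_k.$$
Since $\theta<1$, we obtain $z^k\to\bar z$. Therefore $v^k\to\bar v$ and $\varphi(x^k)\to\bar v$.

Put $v=\bar z$ in the first inequality of (7) and let $k\to\infty$. This gives $\|\bar z-\bar v\|^2\le0$, so $\bar v=\bar z\in V_\infty$. Now apply Lemma 2.4 to $B$, with $\tilde v^k=\varphi(x^k)$, $\tilde u^k=\varphi(y^k)$ and the steps $s_k$. Apply it again to $\psi$, with $\tilde v^k=v^k$ and with $w^k$ in place of both $u^k$ and $\tilde u^k$. We find that $\bar v\in\Omega$.

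Thus the point of $V_\infty$ nearest to $g(\bar v)$ lies in the smaller set $\Omega$. Hence $\bar v=\mathrm{proj}_\Omega[g(\bar v)]$, that is, $\bar v=v^*$. The last assertion follows on applying $\varphi^{-1}$. □

**Corollary 3.1.** *Assume* (A1). *Let $\varphi$ be $\eta$-strongly monotone with $\varphi(C)=C$, let $\phi$ be inverse strongly $\varphi$-monotone, and let $f$ be $\rho$-Lipschitz with $\rho<\eta$. Then Algorithm 3.1 converges strongly to the solution $q^*$ of* (4).

*Proof.* We have $\|\varphi(x)-\varphi(y)\|\ge\eta\|x-y\|$. Use Remark 3.1 and Theorem 3.1 with $\theta=\rho/\eta$. □

**Remark 3.2.** (i) The requirement $\rho<\eta$ corresponds to $\nu<\eta$ in condition (c3) of [22], whose estimate (18) uses $\nu$ as the contraction constant of $f$.

(ii) If $\varphi$ is continuous, strictly monotone and onto, no inverse has to be supplied. Given $v\in C$, the set $\mathrm{Sol}(C,\varphi-v)$ consists of the single point $\varphi^{-1}(v)$. Run Algorithm 3.1 with $(I,0,\varphi-v,0)$ in place of $(\varphi,\phi,\psi,f)$. By Theorem 3.1 and continuity, any positive tolerance for $\|\varphi(x)-v\|$ is met after finitely many steps.

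(iii) Unlike the algorithm of [22], Algorithm 3.1 projects onto a polyhedron that gains three constraints per iteration.

We next remove monotonicity, injectivity and the range condition from $\varphi$. Let $Q$ be the closed convex hull of $\varphi(C)$, so that $Q=C$ when $\varphi$ is onto. We give $H\times H$ its Hilbert norm.

**Algorithm 3.2.** *Choose $r,t_0>0$ and put $X_0=\{(x,\varphi(x)):x\in C\}$. For $k=0,1,\dots$, perform the following steps.*

*Step 1. Pass $X_k$ to Procedure 2.1 with rule* (I), *and let $(x^k,v^k)$ be the point it returns.*

*Step 2. Compute*
$$u^k=\mathrm{proj}_Q[v^k-\lambda\phi(x^k)],\qquad w^k=\mathrm{proj}_C[v^k-t_k\psi(v^k)],$$
*and put $t_{k+1}=\tau(t_k;\psi(v^k)-\psi(w^k),v^k-w^k)$.*

*Step 3. Put*
$$X_{k+1}=\{(x,v)\in X_k:\ \|u^k-v\|\le\|v^k-v\|,\ \ \langle\psi(w^k),v-w^k\rangle\le0\}.$$

**Theorem 3.2.** *Assume* (A1). *Let $\varphi:C\to C$ be weakly continuous, or more generally have a weakly closed graph. Let $\phi$ be $\lambda$-inverse strongly $\varphi$-monotone. Then Algorithm 3.2 is well defined, and there is $\bar x\in\Gamma$ such that $x^k\to\bar x$ and $\varphi(x^k)\to\varphi(\bar x)$ strongly. Moreover,*
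$$\|(\bar x,\varphi(\bar x))\|\le\inf_{q\in\Gamma}\|(q,\varphi(q))\|+r.\tag{8}$$

*Proof.* Each condition in Step 3 defines a closed half-space or the whole space. Hence every $X_k$ is weakly closed.

Inequality (2) extends from $\varphi(C)$ to $Q$ by linearity and continuity. Therefore
$$x\in\mathrm{Sol}(C,\phi,\varphi)\iff\varphi(x)=\mathrm{proj}_Q[\varphi(x)-\lambda\phi(x)].\tag{9}$$
Let $q\in\Gamma$. Since $v^k=\varphi(x^k)$, (5) and (9) give $\|u^k-\varphi(q)\|\le\|v^k-\varphi(q)\|$. Lemma 2.1 gives $\langle\psi(w^k),\varphi(q)-w^k\rangle\le0$. By induction, $(q,\varphi(q))\in X_k$ for all $k$, so the algorithm is well defined.

By Lemma 2.5, $(x^k,v^k)$ converges strongly to a point $(\bar x,\bar v)\in\bigcap_kX_k$. Thus $\bar v=\varphi(\bar x)$, and the same lemma gives (8).

By (5), $\phi(x^k)\to\phi(\bar x)$. Also $\|u^k-\bar v\|\le\|v^k-\bar v\|\to0$. Passing to the limit in the definition of $u^k$ and using (9), we get $\bar x\in\mathrm{Sol}(C,\phi,\varphi)$. Finally, $\langle\psi(w^k),\bar v-w^k\rangle\le0$ for all $k$, so Lemma 2.4 gives $\bar v\in\mathrm{Sol}(C,\psi)$. □

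**Remark 3.3.** Step 1 tests feasibility and minimizes the norm over the graph of $\varphi$, cut by finitely many half-spaces and balls. These problems are convex when $\varphi$ is affine. In general they are global nonconvex problems, and we make no claim of efficiency.

We now ask which surjections $\varphi$ admit a convergent method at all. A *method* for $(C,\varphi)$ is a deterministic rule that assigns to each finite list of answers received so far an iterate in $C$ and a next query point. The answer to a query consists of the exact values of $\phi$ and $\psi$ at that point. The rule may depend on $C$ and $\varphi$ in any way, and its memory and computing power are unrestricted. When the operators are defined on $H$, queries outside $C$ are allowed. Every deterministic algorithm that accesses $\phi,\psi$ through finitely many evaluations per iteration gives a method, if its iterate is repeated between updates.

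The relevant property of $\varphi$ is the following.

**Condition (R).** *There are a map $h:C\to C$ with $\varphi\circ h=I$ and a countable set $Z\subset C$ such that, for every $\varepsilon>0$, the set $C\setminus Z$ is covered by countably many weakly compact sets $K\subset C$ with $\operatorname{diam}h(K\setminus Z)\le\varepsilon$.*

This is a condition of first Baire class type on $h|_{C\setminus Z}$, from the weak topology to the norm topology.

**Theorem 3.3.** *Let $H$ be separable, and let $\varphi:C\to C$ be any surjection. The following are equivalent.*

(a) *$\varphi$ satisfies* (R).

(b) *There is a method that converges strongly to a point of $\Gamma$ for every pair $(\phi,\psi)$ satisfying* (A1) *and* (A2).

(c) *There is a method that converges strongly to a point of $\Gamma$ whenever $\phi=0$ and $\psi:H\to H$ is monotone, Lipschitz and weakly continuous, with $\mathrm{Sol}(C,\psi)\ne\emptyset$.*

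The pairs in (c) satisfy all the assumptions that [22] places on $\phi$ and $\psi$, including (P). So (R) is also necessary and sufficient for that class of pairs.

*Proof.* The implication (b)⇒(c) is immediate.

**(a)⇒(b).** Intersect the sets given by (R) with countably many small closed balls covering $H$, and add the singletons of $Z$. For each $n$, this yields a cover $\{K_{n,i}\}_i$ of $C$ by weakly compact subsets with
$$\operatorname{diam}K_{n,i}\le2^{-n},\qquad\operatorname{diam}h(K_{n,i}\setminus Z)\le2^{-n}.$$

The method can evaluate $B$, because $B(v)=\phi(h(v))$. It can therefore decide whether a given point belongs to $\Omega$. At stage $k$ it first tests the $k$-th point $\zeta$ of $Z$, if there is one. If $\zeta\in\Omega$, it outputs $h(\zeta)\in\Gamma$ from then on. It remains to describe the other operations and to prove convergence when $Z\cap\Omega=\emptyset$.

Put $X_0=C$ and $s_0=t_0=1$. At stage $k$, obtain $v^k$ from Procedure 2.1 with rule (II). Compute
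$$u^k=\mathrm{proj}_C[v^k-s_kB(v^k)],\qquad s_{k+1}=\tau(s_k;B(v^k)-B(u^k),v^k-u^k),$$
and compute $w^k,t_{k+1}$ as in Algorithm 3.2. Put
$$X_{k+1}=\{v\in X_k:\langle B(u^k),v-u^k\rangle\le0,\ \langle\psi(w^k),v-w^k\rangle\le0\}.$$
In the current list, take the largest $j\geq 1$ for which $(D_1\cap\dots\cap D_j)\setminus Z$ is nonempty. Choose $\hat v^k$ in this set and output $x^k=h(\hat v^k)$. If there is no such $j$, output any point of $C$. All choices are made by a fixed rule.

By Lemma 2.1, $\Omega\subset X_k$ for all $k$. By Lemma 2.5, $v^k\to\bar v\in\bigcap_kX_k\cap\bigcap_nD_n^*$. Lemma 2.4, applied to $B$ and to $\psi$, gives $\bar v\in\Omega$. In particular, $\bar v\notin Z$.

Fix $n$. For large $k$ the list begins with $D_1^*,\dots,D_n^*$, and these sets all contain $\bar v$. So $j\ge n$, and both $\hat v^k$ and $\bar v$ lie in $D_n^*\setminus Z$. Hence $\|x^k-h(\bar v)\|\le2^{-n}$. This proves that $x^k\to h(\bar v)\in\Gamma$.

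**(c)⇒(a).** Fix a method as in (c), a countable dense set $\Lambda\subset H$, and a compact, injective, self-adjoint linear operator $T$ on $H$. Give $C$ the metric $d(v,v')=\|T(v-v')\|$.

Weak convergence implies $d$-convergence, so norm-bounded $d$-closed subsets of $C$ are weakly compact. Moreover, open sets in a metric space are countable unions of closed sets. Consequently:

(∗) Every finite Boolean combination of $d$-open subsets of $C$ is a countable union of weakly compact sets.

Call a finite sequence $\pi=(c_0,\dots,c_{k-1})$ in $\Lambda$ a *history*. It determines a run of the method, in which the successive queries $p_0,\dots,p_{k-1}$ receive the answers
$$\phi(p_i)=0,\qquad\psi(p_i)=T(Tp_i-c_i).\tag{10}$$
Let $x(\pi)$ be the iterate after these $k$ answers. Let $Z$ be the set of points of $C$ that are queried in the run of some history. There are countably many histories, so $Z$ is countable.

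Let $U_\pi$ be the set of $v\in C$ such that, for all $i,j<k$,
$$\begin{gathered}\|c_i-Tv\|<\tfrac12\|Tp_i-Tv\|,\\ \text{either }(p_i,c_i)=(p_j,c_j)\ \text{ or }\ \|c_i-c_j\|<\tfrac12\|Tp_i-Tp_j\|.\end{gathered}\tag{11}$$
Each $U_\pi$ is $d$-open. The empty history has $U_\emptyset=C$, and $U_{\pi'}\subset U_\pi$ whenever $\pi'$ extends $\pi$.

*Claim 1. If $v\in U_\pi\setminus Z$, then $v\in U_{\pi'}$ for some extension $\pi'$ of $\pi$ by one term.*

If the next query $p_k$ equals an earlier $p_i$, take $c_k=c_i$. Otherwise $Tp_k$ differs from every earlier $Tp_i$. It also differs from $Tv$, because $v\notin Z$. By (11), the finite assignment $Tp_i\mapsto c_i$, $Tv\mapsto Tv$ is $\kappa$-Lipschitz for some $\kappa<1/2$. Extend it by Lemma 2.2. Its value at $Tp_k$ satisfies the new strict inequalities in (11), and so does every sufficiently close $c_k\in\Lambda$.

*Claim 2. Let $(c_i)_{i\ge0}$ be a sequence in $\Lambda$, and suppose that $v\in U_\pi$ for each of its initial segments $\pi$. Then $x(c_0,\dots,c_{k-1})$ converges strongly to a point of $\varphi^{-1}(v)$.*

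By (11) and Lemma 2.2, there is a $\frac12$-Lipschitz map $N:H\to H$ with $N(Tv)=Tv$ and $N(Tp_i)=c_i$ for all $i$. Define
$$\psi(y)=T\big(Ty-N(Ty)\big).$$
This operator is Lipschitz, and it is weakly continuous because $T$ is compact. Also $\psi(v)=0$ and
$$\langle\psi(y)-\psi(y'),y-y'\rangle\ge\tfrac12\|T(y-y')\|^2.$$
Thus $\psi$ is strictly monotone and $\mathrm{Sol}(C,\psi)=\{v\}$. For the data $(0,\psi)$ we have $\Gamma=\varphi^{-1}(v)$, and the method receives exactly the answers (10). The claim follows from (c).

Next define
$$L_n(\pi)=U_\pi\setminus\bigcup\{U_{\pi'}:\ \pi'\text{ extends }\pi,\ \|x(\pi')-x(\pi)\|>2^{-n}\}.$$
This is a difference of two $d$-open sets.

*Claim 3. If $v\in U_\pi\setminus Z$ and $n\ge1$, then $v\in L_n(\pi')$ for some proper extension $\pi'$ of $\pi$.*

Suppose not. Claim 1 gives a proper extension $\pi^1$ with $v\in U_{\pi^1}$. Since $v\notin L_n(\pi^1)$, there is an extension $\pi^2$ of $\pi^1$, necessarily proper, with $v\in U_{\pi^2}$ and $\|x(\pi^2)-x(\pi^1)\|>2^{-n}$. Repeating this produces an infinite sequence whose iterates are not Cauchy. That contradicts Claim 2.

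Now enumerate all histories in a sequence. For $v\in C\setminus Z$, put $\pi_0(v)=\emptyset$. Let $\pi_n(v)$ be the first proper extension $\pi$ of $\pi_{n-1}(v)$ with $v\in L_n(\pi)$; it exists by Claim 3. These histories determine an infinite sequence to which Claim 2 applies. Let $h(v)$ be the limit of its iterates. Then $\varphi(h(v))=v$, and the definition of $L_n$ gives
$$\|h(v)-x(\pi_n(v))\|\le2^{-n}.\tag{12}$$
For $v\in Z$, let $h(v)$ be any point of $\varphi^{-1}(v)$.

Fix a chain of successive proper extensions $\emptyset=\pi_0,\pi_1,\dots,\pi_n$. Let $E$ be the set of $v\in C$ such that, for each $1\le j\le n$, the point $v$ lies in $L_j(\pi_j)$ but in no $L_j(\pi')$ with $\pi'$ a proper extension of $\pi_{j-1}$ that precedes $\pi_j$ in the enumeration. Only finitely many sets are involved. By (∗), $E$ is a countable union of weakly compact sets.

A point $v\in C\setminus Z$ lies in $E$ exactly when $\pi_j(v)=\pi_j$ for all $j\le n$. So (12) gives $\operatorname{diam}h(E\setminus Z)\le2^{1-n}$. For each $n$, the countably many sets $E$ cover $C\setminus Z$. This proves (R). □

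**Corollary 3.2.** *Let $H$ be separable and $\varphi(C)=C$. Then* (R) *and statement* (b) *hold in each of the following cases:*

(i) *$\varphi$ is weakly continuous;*

(ii) *$\varphi$ has a right inverse whose restriction to the complement of a countable set is norm continuous.*

*Proof.* In case (i), Theorem 3.2 gives (c). In case (ii), let $h$ be the right inverse and $Z$ the countable set. Each point of $C\setminus Z$ is the centre of a closed ball $D$ with $\operatorname{diam}h((D\cap C)\setminus Z)\le\varepsilon$. By separability, countably many of these balls cover $C\setminus Z$, which gives (R). □

For example, let $C=H$ and $\varphi=I-\mathrm{proj}_D$, where $D$ is the closed unit ball. In infinite dimensions this operator is neither injective nor weakly continuous. Case (ii) nevertheless applies, with $h(v)=v+v/\|v\|$ for $v\ne0$. The next result shows that a firmly nonexpansive surjection can also fail (R).

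**Theorem 3.4.** *Let $C=H=\ell^2\times\ell^2$. There is a firmly nonexpansive bijection $\varphi:H\to H$, in particular a Lipschitz and strictly monotone one, that violates* (R). *For this $\varphi$ and $\phi=0$, every method fails to converge strongly to a point of $\Gamma$ for some monotone, Lipschitz, weakly continuous $\psi$ with $\Gamma\neq\emptyset$.*

*Proof.* On $\ell^2$ put $Sc=(c_n/n)_{n\ge1}$ and $b=(1/(2n))_{n\ge1}$. Then $\|b\|<1$, and $b$ is not in the range of $S$. Define
$$\chi(y)=\max_{\|c\|\le1}\big\{\langle c,y\rangle-\tfrac12\langle Sc,c\rangle\big\}.$$
By weak compactness and strict concavity, there is a unique maximizer $\gamma(y)$. The function $\chi$ is convex and $1$-Lipschitz, and conjugacy gives $\partial\chi(y)=\{\gamma(y)\}$. Hence $\chi$ is Gâteaux differentiable with gradient $\gamma$ (see [2]). Moreover,
$$\gamma(0)=0,\qquad\|\gamma(tb)\|=1\quad(t\ne0),\tag{13}$$
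since a maximizer $c$ in the open unit ball would satisfy $Sc=tb$.

Define the continuous function
$$G(a,y)=\|a\|^2+\chi\big(y+(\|a\|^2-1)b\big).$$
It is convex, being the maximum over $\|c\|\le1$ of the convex functions
$$(a,y)\mapsto(1+\langle c,b\rangle)\|a\|^2+\langle c,y-b\rangle-\tfrac12\langle Sc,c\rangle.$$
It is Gâteaux differentiable by the chain rule, which applies because $\chi$ is Lipschitz and the inner map is smooth. Thus $h=I+\partial G$ is single-valued and defined everywhere. It is a bijection of $H$, and its inverse $\varphi=\mathrm{prox}_G$ is firmly nonexpansive [2].

The only right inverse of $\varphi$ is $h$. The second component of $h(a,0)$ is $\gamma((\|a\|^2-1)b)$. So (13) yields
$$\|h(a,0)-h(a',0)\|\ge1\quad\text{whenever }\|a\|=1>\|a'\|.\tag{14}$$

Suppose that (R) holds, and take the cover for $\varepsilon=1/2$. The sphere $M=\{(a,0):\|a\|=1\}$ is a complete metric space without isolated points. It is covered by countably many closed sets, namely the sets $K$ and the singletons of $Z$. By Baire's theorem, one of the sets $K$ contains a nonempty relatively open subset $O$ of $M$.

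Since $O$ is uncountable, we can choose $(a,0)\in O\setminus Z$. Let $\{e_n\}$ be an orthonormal sequence orthogonal to $a$. For every sufficiently small $\delta>0$, all the points $(\sqrt{1-\delta^2}\,a+\delta e_n,0)$ lie in $O$. Their weak limit $(\sqrt{1-\delta^2}\,a,0)$ therefore lies in $K$. Choose $\delta$ so that this limit is outside $Z$. Then (14) gives $\operatorname{diam}h(K\setminus Z)\ge1$, a contradiction.

The last assertion follows from Theorem 3.3. □

## 4. Conclusion

Suppose that problem (3) is solvable, that $\psi$ is continuous and pseudomonotone, and that $\phi$ is inverse strongly $\varphi$-monotone. We have shown that strong convergence is attainable if the inner operator is weakly continuous, and also if it is strongly monotone and onto. For surjections in separable spaces, condition (R) is exactly what a deterministic method requires, and a nonexpansive strictly monotone bijection can violate it.

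Our algorithms store a growing number of constraints, and those of Theorems 3.2 and 3.3 solve subproblems that are in general nonconvex. We have not obtained convergence rates, and we do not assert that the original algorithm of [22] converges under the weaker hypotheses.
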